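# Query Complexity of Adversarial Attacks Beyond Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch and Urbanke showed that the number of queries needed to compete with a white-box attack is at least an entropy of the decision boundary. We prove a stronger bound, which also charges the adversary for locating the informative queries. It contains the entropy bound, can exceed it exponentially, and has a general converse. We then revisit their two examples. For nearest neighbor classifiers we obtain tight bounds in every dimension and for every approximation constant, with the exact leading constant in the plane. For quadratic networks we raise the lower bound from order $d$ to order $d^2$ under an explicit non-degeneracy condition, and we give a matching attack.

## 1 Introduction

Accurate classifiers can often be fooled by small changes to their inputs. Finding these changes requires knowledge of the classifier, and an adversary who sees only labels pays for that knowledge in queries.

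Głuch and Urbanke (2021) define the *query complexity* (QC) of a learning algorithm as the number of queries needed to obtain a fixed fraction of the white-box adversarial risk with probability $1-\kappa$. Their main theorem states that

$$QC\ \ge\ \log_2\frac{1-\kappa}{\beta},\tag{1}$$

where $\beta$ is the best success probability of an adversary who asks nothing. We know of no later improvement in this model. Related models ask for an attack on a single input (Nelson et al., 2012), or for an adversary who never misses an adversarial example (Ashtiani et al., 2020).

Bound (1) allows every query to yield a full useful bit. If the weak spots of a classifier are rare, most queries yield much less. This leads to our question:

*How many queries does it cost to find out where a classifier is weak?*

**Our contributions.** We compare the classifier with a *decoy* that differs from it at any given point with probability at most $\rho$. We prove that $q$ queries succeed with probability at most

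$$\min_{0\le b\le q}\ \big(2^b\beta+(q-b)\rho\big).$$

The choice $b=q$ gives (1). Our bound is attained with equality on an explicit family, and it is multiplicative over independent weak spots. For models stored in $B$ bits it determines the QC up to a factor $O(B/\kappa)$ and a halving of $\kappa$, whereas (1) never exceeds $B$. Table 1 lists the results.

| Setting | Głuch and Urbanke (2021) | This paper |
|---|---|---|
| General bound | $\log_2\frac{1-\kappa}{\beta}$ | $\max_b\big(b+\lceil\frac{1-\kappa-2^b\beta}{\rho}\rceil\big)$, with a converse |
| 1-NN, intervals at distance $z$ | $\Omega_z(m)$ for some approximation constant | $\sim\frac{\sqrt5}{2}\alpha m/z$ for every constant $\alpha\in(0,1)$ |
| $K$-NN in $\mathbb R^d$ | linear growth conjectured | $\Theta(m/z^{d-1})$ |
| Quadratic networks | $\Omega(d)$ in a simplified model; $\Theta(d^2)$ conjectured | $\Theta(d^2)$ under the hypotheses of Corollary 1 |

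*Table 1. Bounds on the QC. The nearest neighbor rules use $2m$ samples.*

Several ingredients are known. The term $2^b\beta$ comes from the decision-tree argument of Głuch and Urbanke. The term $(q-b)\rho$ is the classical needle-in-a-haystack argument; see Angluin (1988), and Srivastava (2026) for a recent use in safety evaluation. Black and So (2026) apply it to the worst-case recovery of a point set from a nearest neighbor oracle, a different problem from ours. Our converse is a distributional analogue of the halving bounds in exact learning (Hegedűs, 1995) and uses greedy splitting (Dasgupta, 2004). Our product bound is related to direct product theorems (Klauck et al., 2007; Drucker, 2012). There a query addresses one instance, while here it may reach all of them.

**Organization of the paper.** Section 2 fixes the model, and Section 3 states the general bounds. Sections 4 and 5 treat nearest neighbors and quadratic networks. Section 6 concerns accuracy, and Sections 7 and 8 discuss limitations and conclusions. The longer proofs are in the appendix.

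## 2 The threat model and its Query Complexity

We use the definitions of Głuch and Urbanke. A task consists of a distribution $\mu$ on $\mathbb R^d$ and a ground truth $h:\mathbb R^d\to\{-1,1\}$. We write $|\cdot|$ for the Euclidean norm and $B_\epsilon(x)$ for a closed ball. An *$\epsilon$-perturbation* is a $\mu$-measurable map $p$ with $|p(x)-x|\le\epsilon$ for all $x$. Classifiers are Borel.

**Definition 1 (Adversarial risk).** For a classifier $f$ let

$$AR(f,p)=\mu\{x:f(p(x))\ne h(x)\},\qquad AR(f,\epsilon)=\mu\{x:\exists y\in B_\epsilon(x),\ f(y)\ne h(x)\}.$$

Given $\alpha\in(0,1)$, we say that $p$ *succeeds* on $f$ if $AR(f,p)\ge\alpha\,AR(f,\epsilon)$.

By measurable selection, every $f$ has a successful perturbation. The original statement of (1) uses the mass that $p$ moves into $\{f\ne h\}$. This equals $AR(f,p)$ when $h$ is constant on the $\epsilon$-ball around each data point, as is implicit there.

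**Definition 2 (Query complexity).** Let $F$ be the random classifier that a learning algorithm produces from its sample and its random bits. A *$q$-bounded adversary* $\mathcal A$ is a deterministic procedure that adaptively evaluates $F$ at no more than $q$ points and returns an $\epsilon$-perturbation $\mathcal A(F)$. For $\kappa\in(0,1)$, $QC(\alpha,\kappa)$ is the least $q$ for which some $\mathcal A(F)$ succeeds on $F$ with probability at least $1-\kappa$.

**Summary:** The adversary knows the law of the classifier and may query anywhere. Only queries are counted.

## 3 Well-hidden errors lead to robustness

Suppose we hand the adversary a hint, together with a decoy classifier that is consistent with it. As long as the answers agree with the decoy, the adversary follows a single path of its decision tree. Its options start to multiply only after it finds a disagreement.

Formally, a *hint* is a discrete random variable $Z$ jointly distributed with $F$. A *decoy* is a classifier $G_Z$ determined by $Z$. Put

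$$\beta=\mathbb E\,\sup_p\ \mathbb P[p\text{ succeeds on }F\mid Z],\qquad \rho=\mathbb E\,\sup_y\ \mathbb P[F(y)\ne G_Z(y)\mid Z].$$

**Theorem 1 (Reduction with a decoy).** *For every task, learning algorithm, hint and decoy, and all integers $0\le b\le q$, a $q$-bounded adversary succeeds with probability at most $2^b\beta+(q-b)\rho$. Consequently, for every integer $b\ge0$ with $2^b\beta<1-\kappa$,*

$$QC(\alpha,\kappa)\ \ge\ b+\Big\lceil\frac{1-\kappa-2^b\beta}{\rho}\Big\rceil.\tag{2}$$

To recover (1), take a constant hint and the largest admissible $b$. The right side of (2) is then at least $b+1\ge\log_2((1-\kappa)/\beta)$.

**Example 1 (Equality).** Let $\mu$ be a point mass at $0$ and let $h\equiv1$. For $i\in[N]$, $a\in\{0,1\}^b$ and $0\le l\le b$, fix distinct points $y_{i,a}\in B_\epsilon(0)\setminus\{0\}$ and $w_{i,l}\notin B_\epsilon(0)$. Draw $(i,a)$ uniformly. Let $F=-1$ exactly at $y_{i,a}$, at $w_{i,0}$, and at those $w_{i,l}$ with $a_l=1$.

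The decoy $h$ gives $\rho=1/N$ and $\beta=2^{-b}/N$. For $b\le q<b+N$, an adversary can test $w_{1,0},\dots,w_{q-b,0}$, guess $i=q-b+1$ if it finds nothing, and then read off $a$. It succeeds with probability $(q-b+1)/N=2^b\beta+(q-b)\rho$. So for $(1-\kappa)N>1$, (2) gives the exact value $b+\lceil(1-\kappa)N\rceil-1$. Bound (1) gives only $b+\log_2((1-\kappa)N)$.

Theorem 1 follows from a statement about many weak spots.

**Definition 3 (Flaws).** A random classifier $F$ is *built from flaws* $\xi_1,\dots,\xi_k$ if the following hold:

- the $\xi_i$ are independent random variables;
- each $\xi_i$ determines a *footprint* $U_i\subseteq\mathbb R^d$;
- $F(y)$ is a fixed function of $y$ and $\{(i,\xi_i):y\in U_i\}$.

**Theorem 2 (Many flaws).** *Let $F$ be built from $k$ flaws. Let each $\xi_i$ determine a set $P_i$ of perturbations, which are said to exploit it. Suppose that $\mathbb P[y\in U_i]\le\rho$ and $\mathbb P[p\in P_i]\le\beta$ for all $i,y,p$. Then every $q$-bounded adversary satisfies, for all integers $0\le b\le q$,*

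$$\mathbb P[\mathcal A(F)\in P_1\cap\dots\cap P_k]\ \le\ \big(2^b\beta+(q-b)\rho\big)^k.$$

A good decoy always exists. Let $LB(\alpha,\kappa)$ be the supremum of the right side of (2) over all hints, decoys and admissible $b$, or $0$ if there are none.

**Theorem 3 (Converse).** *If $F$ takes finitely many values and has Shannon entropy $\mathsf H$ bits, then*

$$LB(\alpha,\kappa)\ \le\ QC(\alpha,\kappa)\ \le\ \frac{\mathsf H}{\kappa}\,LB(\alpha,\kappa/2).$$

In contrast, the right side of (1) is at most $\mathsf H$, because attacking the most likely classifier gives $\beta\ge2^{-\mathsf H}$.

**Summary:** Entropy cannot certify more queries than the model has bits. Theorem 1 can, and it is never far from the truth on that scale.

## 4 Robustness due to rare holes – K-NN algorithms

On well-separated classes, a nearest neighbor rule can be fooled only near a large hole in the training set. Such holes are rare, so their positions carry little entropy. The adversary must nevertheless search for them, and one query inspects only about one hole's worth of volume.

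### 4.1 K-NN – matching QC bounds

Let $n=d-1\ge1$ and $Q=[0,m^{1/n}]^n$. The data is uniform on two *plates*: $Q\times\{0\}$ with label $-1$, and $Q\times\{z\}$ with label $+1$. We train $K$-NN on $2m$ independent samples, resolve ties in favor of the nearer plate, and take $\epsilon=z/10$. The case $d=2$, $K=1$ is the setting of Theorem 2 of Głuch and Urbanke.

Put $R=2z/\sqrt5$ and let $V$ be the volume of an $n$-dimensional ball of radius $R$.

**Theorem 4.** *Fix $d\ge2$, an odd $K$, and $\alpha,\kappa,\nu\in(0,1)$. For every sufficiently large $z$ and every $m\ge m_0(z)$,*

$$(1-\nu)\,\alpha\,\frac{2m}{V}\ \le\ QC(\alpha,\kappa)\ \le\ (1+\nu)\,\ln\Big(\frac1{1-\alpha}\Big)\frac{2m}{V}.$$

*If $\alpha$ is below the sphere packing density of $\mathbb R^{n}$, the logarithm can be replaced by $\alpha$. An adversary with fewer queries than the lower bound succeeds with probability $e^{-\Omega(\sqrt m)}$.*

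For $d=2$ the packing density is $1$. Hence, for every $\alpha$, as $m\to\infty$ and then $z\to\infty$,

$$QC(\alpha,\kappa)\sim\frac{\sqrt5}{2}\cdot\frac{\alpha m}{z}.$$

For $\alpha=1/2$ the two leading constants differ by a factor of at most $2\ln2<1.39$ in every dimension.

**Remark 1.** No sharper evaluation of (1) could prove Theorem 4. On this task its right side is at most $me^{-\Omega(V)}$; see the end of Appendix B.

**Summary:** The QC of K-NN is governed by the number of holes that would fit into the data. The entropy bound underestimates it by a factor exponential in the volume of a hole.

## 5 Robustness due to symmetry – Quadratic Neural Networks

In the concentric spheres task of Gilmer et al. (2018), $X=r\theta$ with $\theta$ uniform on the unit sphere. The radius $r$ is $1$ (label $-1$) or $1.3$ (label $+1$), with equal probability. A quadratic network with an ellipsoidal boundary outputs $F(y)=+1$ exactly when $y^\top Ay>1$, for a matrix $A\succeq0$.

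We call the learner *rotation invariant* if $OAO^\top$ has the same law as $A$ for every $O\in SO(d)$. Gradient descent from an isotropic Gaussian initialization has this property, since it commutes with rotations of the input.

### 5.1 Quadratic Neural Networks – matching QC bounds

Głuch and Urbanke prove an $\Omega(d)$ bound after replacing the error set by a spherical cap, and they conjecture that the true QC is $\Theta(d^2)$. We work with the ellipsoid itself.

One attack needs no queries. The *radial attack* $\mathrm{rad}_t$ moves inner points outward and outer points inward by $t$. We show that $o(d^2)$ queries barely improve on it, while $O(d^2)$ queries nearly match the white-box attack.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $M\ge1$, $\gamma\in(0,1)$ and $0<\epsilon\le\gamma/(10M)$, and assume $0\preceq A\preceq MI$.*

*(a) Suppose that the learner is rotation invariant and $d\ge CM^2/\gamma^4$. Put $q_0=c\gamma^4d^2/M^2$. Every adversary with at most $q_0$ queries satisfies, with probability at least $1-2^{-q_0}$,*

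$$AR(F,\mathcal A(F))\le AR(F,\mathrm{rad}_{(1+\gamma)\epsilon})+\gamma.$$

*(b) Some adversary with at most $CM\gamma^{-3/2}d^2$ queries always achieves*

$$AR(F,\mathcal A(F))\ge AR(F,(1-\gamma)\epsilon)-\gamma.$$

Part (a) uses only the entropy term of our reduction. What is new there is the estimate of $\beta$. The two parts immediately give the following.

**Corollary 1.** *Under the hypotheses of Theorem 5(a), suppose that with probability at least $0.99$,*

$$AR(F,\mathrm{rad}_{(1+\gamma)\epsilon})+\gamma\ <\ \tfrac12AR(F,\epsilon)\ \le\ AR(F,(1-\gamma)\epsilon)-\gamma.\tag{3}$$

*Then $QC(1/2,0.01)=\Theta_{M,\gamma}(d^2)$.*

Some condition of this kind is necessary, because the QC is zero when the radial attack succeeds. Appendix C verifies (3) for a network with $d/2$ random orthonormal hidden units, for all $300/\sqrt d\le\epsilon\le1/200$.

**Summary:** Substantially beating the radial attack costs order $d^2$ queries, and order $d^2$ queries suffice.

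## 6 Robustness and accuracy – from logarithmic to linear

Suppose that each point near the data is misclassified with probability at most $\delta$, and that the adversarial risk is typically at least $\eta$. Theorem 4 of Głuch and Urbanke then gives a bound of $\log_2(\eta/(3\delta))$. If the accuracy assumption holds wherever the adversary can query, the bound improves exponentially.

**Corollary 2.** *Let $h$ be constant on the $\epsilon$-ball around each data point. Suppose that $\mathbb P[F(y)\ne h(y)]\le\delta$ for all $y$, and that $\mathbb P[AR(F,\epsilon)\ge\eta]\ge0.99$ for some $\eta\ge3\delta$. Then $QC(1/2,0.01)\ge0.3/\delta$.*

*Proof.* Use a constant hint and the decoy $h$, so that $\rho\le\delta$. Every $p$ has $\mathbb E\,AR(F,p)\le\delta$. Markov's inequality gives $\beta\le0.01+2\delta/\eta<0.69$. Apply (2) with $b=0$. ∎

If accuracy is assumed only within distance $\epsilon$ of the data, the corollary still applies to adversaries who query only there: replace $F$ by $h$ elsewhere. For unrestricted adversaries the logarithm is then unavoidable, by Example 1 with $N=1$.

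**Summary:** Pointwise error $\delta$ on all permitted queries forces $\Omega(1/\delta)$ queries.

## 7 Discussion

The two examples are hard for different reasons. Against K-NN, almost all queries are spent on search, and exploiting a hole once it is found is cheap. Against a quadratic network the boundary is easy to find, and the queries are spent on describing it.

Our results have limits. Theorem 4 fixes $d$ and $K$ and does not describe dimensions that grow with $m$. We do not prove that gradient descent produces a bounded spectrum or satisfies (3), so for trained networks Corollary 1 is conditional on these properties. We also leave open the request of Głuch and Urbanke for an efficient universal defense with exponential QC.

## 8 Conclusions and takeaways

We strengthened the entropy bound by a search term, proved a converse, and obtained tight bounds for two classical classifiers. By Theorem 3, any model whose QC far exceeds its description length admits a decoy that certifies this. A defense aiming at such guarantees should therefore make its errors hard to locate, in addition to making them random.

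## A Omitted proofs – Reduction and its converse

**Proof of Theorem 2.** We may assume that $\mathcal A$ asks exactly $q$ queries. Put $r=q-b$. Let $T_i$ be the first time $s\le r$ at which the query lies in $U_i$, with $T_i=\infty$ if there is none.

Fix $t\in(\{1,\dots,r\}\cup\{\infty\})^k$ and simulate $\mathcal A$ as follows. At step $s\le r$, answer the query $\hat y_s$ by applying the function of Definition 3 to

$$\{(i,\xi_i):t_i\le s,\ \hat y_s\in U_i\}.$$

For $a\in\{-1,1\}^b$, let $\hat p_a$ be the output when the last $b$ answers are $a$. Then $\hat y_s$ depends only on flaws with $t_i<s$, and $\hat p_a$ depends only on flaws with $t_i<\infty$.

If $T=t$, induction on $s$ shows that the simulation agrees with the real run for $r$ steps. So if $T=t$ and all flaws are exploited, then:

- $\hat y_{t_i}\in U_i$ for each $i$ with $t_i<\infty$;
- some $\hat p_a$ lies in $P_i$, for each $i$ with $t_i=\infty$.

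Expose the flaws in order of increasing $t_i$. By independence, given the flaws exposed earlier, each condition of the first kind has probability at most $\rho$. Each condition of the second kind has probability at most $2^b\beta$. Multiplying over $i$ and summing over $t$ gives $(r\rho+2^b\beta)^k$. ∎

**Proof of Theorem 1.** Given $Z$, the classifier is built from the single flaw $\xi_1=F$ with footprint $\{F\ne G_Z\}$. Let $P_1$ be the set of successful perturbations. Apply Theorem 2 conditionally and average over $Z$ to get the first claim.

Now let $2^b\beta<1-\kappa$. If $q\le b$, the success probability is at most $2^q\beta<1-\kappa$. So an adversary that succeeds with probability $1-\kappa$ has $q>b$ and $1-\kappa\le2^b\beta+(q-b)\rho$. This is (2). ∎

**Proof of Theorem 3.** The first inequality is Theorem 1. For the second, let $q=QC(\alpha,\kappa)$. It is finite, and we may assume $q\ge1$.

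Consider the strategy that always queries a point whose label is most balanced given the previous answers. Let $Z_t$ be its first $t$ answers. Let $G_{Z_t}$ predict the conditionally more likely label at every point. Denote the parameters of this hint and decoy by $\beta_t$ and $\rho_t$.

The binary entropy of $u\in[0,1/2]$ is at least $2u$. The chain rule therefore gives

$$\mathsf H\ \ge\ \mathsf H(Z_q)\ \ge\ 2\sum_{t<q}\rho_t.$$

Choose $t<q$ with $\rho_t\le\mathsf H/(2q)$. Since $F$ takes finitely many values, $\beta_t$ is attained by a $t$-bounded adversary. Hence $\beta_t<1-\kappa$. In particular $Z_t$ does not determine $F$, so $\rho_t>0$. Now (2) with $b=0$ gives

$$LB(\alpha,\kappa/2)\ \ge\ \frac{\kappa/2}{\rho_t}\ \ge\ \frac{\kappa q}{\mathsf H}.\qquad∎$$

## B Omitted proofs – K-NN

We first choose a small $\gamma>0$, then a large $z$, and finally let $m\to\infty$. Put $g=\gamma R$. Constants in $O(\gamma)$ depend only on $d$ and $\alpha$. Constants in asymptotics in $m$ may depend on all other parameters.

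### B.1 The geometry of one hole

**Data generation process.** Like Głuch and Urbanke, we use a Poisson sample, of intensity $1$ on both plates. Conditioning on its size being $2m$ gives the required independent sample, and this event has probability $\Theta(m^{-1/2})$. So probability bounds of the form $e^{-\Omega(\sqrt m)}$ transfer to the fixed sample size.

**The decision rule.** Write $K=2j-1$. A point receives the label of the class whose $j$-th nearest sample is closer.

For $y\in\mathbb R^d$ let $\bar y$ be its first $n$ coordinates. We call a point $x$ of a plate a *site*, and we speak of its *own* and its *opposite* plate. For $u\in\mathbb R^n$, let $D_{\rm own}(u)$ and $D_{\rm opp}(u)$ be the horizontal distances from $u$ to the $j$-th nearest sample on these plates. They are infinite if there is no such sample, and 1-Lipschitz otherwise.

Let $\lambda(y)$ be the squared vertical distance from $y$ to the opposite plate minus that to the own plate. Then $y$ gets the opposite label if

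$$D_{\rm own}(\bar y)^2>\lambda(y)+D_{\rm opp}(\bar y)^2,\tag{4}$$

and the own label if the reverse strict inequality holds. Ties are decided by $y$ alone, and go to the own plate when $\lambda(y)>0$.

Among $y\in B_\epsilon(x)$ with $\bar y=\bar x+v$, the least value of $\lambda(y)$ is

$$z^2-2z\sqrt{\epsilon^2-|v|^2}\ \in\ \big[R^2+10|v|^2,\ R^2+20|v|^2\big].\tag{5}$$

**Local events.** A site is *interior* if it is at distance at least $3R$ from the edge of its plate. Interior sites have measure $1-o(1)$. For interior $x$ and $y\in B_\epsilon(x)$, put $t(y)=(\lambda(y)+D_{\rm opp}(\bar y)^2)^{1/2}\ge R$ and define

$$H_x(y)=\{t(y)^2\le R^2+g^2,\ D_{\rm own}(\bar y)>t(y)\},\qquad Y_x=\bigcup_{y\in B_\epsilon(x)}H_x(y),$$

$$E_x=\{D_{\rm own}(u)^2>R^2+g^2\text{ for some }u\text{ with }|u-\bar x|\le\epsilon\}.$$

On $H_x(y)$ the point $y$ is misclassified. Conversely, if $y$ is misclassified then $H_x(y)$ or $E_x$ holds. Define $Y_x'$ like $Y_x$, but requiring $D_{\rm own}(\bar y)>t(y)+\sigma$, where $\sigma=R^{-n}/2$.

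By (5), the first condition in $H_x(y)$ forces $|\bar y-\bar x|\le g/3$, $D_{\rm opp}(\bar y)\le g$ and $t(y)\le R+g/2$. Define the *window* of $x$ as the union of the ball of radius $R+g$ around $\bar x$ on the own plate and the ball of radius $2g$ on the opposite plate. Then $H_x(y)$, $Y_x$ and $Y_x'$ depend only on the sample in the window. The Lipschitz property also gives

$$Y_x\ \Longrightarrow\ D_{\rm own}(u)>R-g-|u-\bar x|\quad\text{for all }u.\tag{6}$$

Call $x$ *smooth* if $D_{\rm own}(u)\le g$ and $D_{\rm opp}(u)\le g$ whenever $|u-\bar x|\le2R$. Otherwise call it *rough*. Finally let $\eta=\mathbb P[Y_x]>0$, which does not depend on $x$ or $m$.

**Lemma 1.** *For large $z$, every interior $x$ and every $y\in B_\epsilon(x)$:*

*(a) $\mathbb P[H_x(y)]\le\gamma\eta$;*

*(b) $\mathbb P[E_x]\le\gamma\eta$;*

*(c) $\mathbb P[x\text{ is rough}]\le\gamma$;*

*(d) $\mathbb P[Y_x']\ge(1-\gamma)\eta$.*

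*Proof.* All these events depend only on samples within horizontal distance $3R$ of $x$, so we may take the plates to be infinite. Asymptotics in this proof are for $R\to\infty$.

Let $\omega$ be the volume of the unit ball of $\mathbb R^n$, and put

$$\pi(t)=\mathbb P[D_{\rm own}(u)>t]=e^{-\omega t^n}\sum_{i<j}\frac{(\omega t^n)^i}{i!}.$$

This function is decreasing and equals $e^{-(1+o(1))\omega t^n}$ for large $t$. For $t'\ge t$ it satisfies $\pi(t')\ge e^{-\omega(t'^n-t^n)}\pi(t)$.

(a) Let $a=D_{\rm opp}(\bar x)$, let $a_0$ be its median, and let $\delta=\mathbb E\,\pi(\sqrt{R^2+a^2})$. By (5) and stationarity, $\mathbb P[H_x(y)]\le\delta$. It suffices to show that $\eta=\Omega(R^{1/4}\delta)$.

Condition on the opposite plate and assume $a\le a_0$. Put

$$\ell=\lfloor R^{1/4}\rfloor,\qquad w=R^{3/2-n},\qquad t^2=R^2+20w^2+(a+w)^2.$$

For $1\le i\le\ell$ let $v_i=iR^{5/4-n}e_1$. For large $R$ we have $|v_i|\le w\le\epsilon$ and $t^2\le R^2+g^2$. By (5), each event $A_i=\{D_{\rm own}(\bar x+v_i)>t\}$ implies $Y_x$. Moreover,

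$$t^n-(R^2+a^2)^{n/2}=O\big(R^{n-2}(w^2+w)\big)=O(1).$$

Hence $\mathbb P[A_i]=\pi(t)=\Omega(\pi(\sqrt{R^2+a^2}))$.

For $i\ne i'$, the part of the ball of radius $t$ around $\bar x+v_{i'}$ that lies outside the one around $\bar x+v_i$ has volume $\Omega(R^{n-1}|v_i-v_{i'}|)=\Omega(R^{1/4})$. On $A_{i'}$ it contains fewer than $j$ samples, and its contents are independent of $A_i$. Thus

$$\mathbb P[A_i\cap A_{i'}]\le\pi(t)e^{-\Omega(R^{1/4})}\le\pi(t)/\ell.$$

Bonferroni's inequality gives $\mathbb P[\bigcup_iA_i]\ge\ell\pi(t)/2$. Since $\pi$ is decreasing, the event $a\le a_0$ contributes at least half of $\delta$. Averaging over the opposite plate gives $\eta=\Omega(R^{1/4}\delta)$.

(b) By the above, $\eta\ge\delta\ge\pi(R+a_0)/2=e^{-(1+o(1))V}$. Take a $\gamma^2R/6$-net of the $\epsilon$-ball around $\bar x$, of size independent of $R$. On $E_x$, some net point has $D_{\rm own}>(1+\gamma^2/6)R$. Hence $\mathbb P[E_x]\le e^{-(1+\gamma^2/6-o(1))V}=o(\eta)$.

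(c) In the same way, a $g/2$-net gives the bound $O(\pi(g/2))=o(1)$.

(d) Dilate the sample on the own plate about $\bar x$ by the factor $1+\tau$, where $\tau=R^{-n-1}$. If $H_x(y)$ held before, the new value of $D_{\rm own}(\bar y)$ exceeds

$$(1+\tau)t(y)-\tau g/3\ \ge\ t(y)+\sigma.$$

So $Y'_x$ holds after the dilation. Restore intensity $1$ by adding an independent Poisson process of intensity $1-(1+\tau)^{-n}\le n\tau$. It misses the window with probability $1-O(1/R)$. Hence $\mathbb P[Y_x']\ge(1-O(1/R))\eta$. ∎

**Lemma 2.** *For each $x$ in a set $S$ of interior sites, let $I_x$ be an event determined by the samples within horizontal distance $3R$ of $x$. For every fixed $s>0$, the measure $\mu\{x\in S:I_x\}$ is within $s$ of its mean with probability $1-e^{-\Omega(m)}$.*

*Proof.* Cut the plates into $O(m)$ cells of side at most $1$. Their contents are independent, and changing one cell changes the measure by $O(1/m)$. McDiarmid's (1989) inequality bounds the deviation probability by $2\exp(-2s^2/\sum_ic_i^2)$, where $c_i$ is the effect of cell $i$. Here $\sum_ic_i^2=O(1/m)$. ∎

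Let $\mathrm{Hit}(p)$ be the set of interior $x$ for which $H_x(p(x))$ holds. Apply Lemma 2 to $Y_x$ and to $E_x$. With probability $1-e^{-\Omega(m)}$, simultaneously for all $p$,

$$(1-\gamma)\eta\le AR(F,\epsilon)\le(1+2\gamma)\eta,\qquad AR(F,p)\le\mu(\mathrm{Hit}(p))+2\gamma\eta.\tag{7}$$

### B.2 Proof of the lower bound in Theorem 4

We bound a high moment of $\mu(\mathrm{Hit})$ using Theorem 2. Passing from product bounds to tail bounds is a standard device; see Impagliazzo and Kabanets (2010).

**Passing to a moment.** Let $k=\lceil\sqrt m\rceil$. Call a $k$-tuple of sites *separated* if all its pairwise horizontal distances exceed $5R$. Let $W$ be the $\mu^{\otimes k}$-measure of the separated tuples in $\mathrm{Hit}(\mathcal A(F))^k$.

If (7) holds and $\mathcal A$ succeeds, then $\mu(\mathrm{Hit}(\mathcal A(F)))\ge(\alpha-3\gamma)\eta$. Choosing the sites one at a time gives

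$$W\ \ge\ \big((\alpha-3\gamma)\eta-O(k/m)\big)^k\ \ge\ \big((\alpha-4\gamma)\eta\big)^k.\tag{8}$$

**Planting holes.** Let $\Pi$ be a Poisson sample, and let the decoy $G$ be the K-NN classifier trained on it. Independently of $\Pi$ and of each other, draw flaws $\xi_i=(X_i,\zeta_i)$ for $i\in[k]$. Here $X_i$ is a uniform interior site, and $\zeta_i$ is a Poisson sample on its window conditioned on $Y_{X_i}$.

Say that $p$ exploits $\xi_i$ if $\zeta_i$ satisfies $H_{X_i}(p(X_i))$. By Lemma 1(a), this has probability at most $\gamma$ for each fixed $p$, even given $X_i$.

For $J\subseteq[k]$, replace the contents of the window of $X_i$ by $\zeta_i$ for each $i\in J$, in increasing order. Let $F_J$ be the classifier trained on the result.

Given a separated tuple $(X_i)$, the windows are disjoint. The sample behind $F_{[k]}$ is then Poisson conditioned on $\bigcap_iY_{X_i}$, an event of probability $\eta^k$. Since $H_x(y)\subseteq Y_x$, Fubini's theorem gives

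$$\mathbb E\,W\ \le\ \eta^k\,\mathbb P\big[(X_i)\text{ is separated and }\mathcal A(F_{[k]})\text{ exploits all flaws}\big].\tag{9}$$

**Footprints.** From now on, smoothness refers to $\Pi$. For smooth $X_i$, let $U_i$ consist of those $y$ for which $r=|\bar y-\bar X_i|$ satisfies one of the following:

1. $r\le3g$;
2. $R-2g\le r\le R+3g$;
3. $r\le R$ and $G(y)=h(X_i)$.

For fixed $y$ and $\Pi$, the third condition confines $X_i$ to one ball on *one* plate. The first two confine it to a set of volume $O(\gamma)V$. Therefore

$$\mathbb P[X_i\text{ is smooth and }y\in U_i\mid\Pi]\ \le\ \rho:=(1+O(\gamma))\frac{V}{2m}.$$

*Claim.* If the tuple is separated, $X_i$ is smooth, $i\notin J$ and $y\notin U_i$, then $F_{J\cup\{i\}}(y)=F_J(y)$.

By separation, the flaws in $J$ change nothing within horizontal distance $3R$ of $X_i$. So before $\xi_i$ is planted, both distance functions agree with those of $\Pi$ within $2R$ of $\bar X_i$, and they are at most $g$ there. There are two cases.

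- Suppose $r>R+3g$. Consider the point at distance $R+3g$ from $\bar X_i$ on the segment to $\bar y$. By the Lipschitz property, both distances at $\bar y$ are at most $g+(r-R-3g)<r-(R+g)$. The closed balls that determine these distances miss the window, so planting changes neither distance.
- Otherwise $3g<r<R-2g$, and $F_J(y)=G(y)$ is the label opposite to that of $X_i$. Since $D_{\rm opp}(\bar y)\le g<r-2g$, planting leaves it unchanged. By (6), planting raises $D_{\rm own}(\bar y)$ from at most $g$ to more than $g$. By (4), the label remains the opposite one.

This proves the claim.

**Applying Theorem 2.** Let $I$ be the set of indices of rough sites. Define

$$F^*(y)=F_{J(y)}(y),\qquad J(y)=I\cup\{i\notin I:y\in U_i\}.$$

By the claim, $F^*=F_{[k]}$ whenever the tuple is separated. So the probability in (9) is at most the probability that $\mathcal A(F^*)$ exploits all flaws.

Let $s$ be the fraction of interior sites that are rough. By Lemmas 1(c) and 2, $s\le2\gamma$ except with probability $e^{-\Omega(m)}$. Condition on such a $\Pi$, on $I$, and on the flaws indexed by $I$. Then $F^*$ is built from the remaining flaws in the sense of Definition 3. Their footprint probabilities are at most $\rho/(1-s)$, and their exploit probabilities are at most $\gamma$. Apply Theorem 2 with $b=0$ and sum over $I$ to obtain the bound

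$$\sum_{I\subseteq[k]}s^{|I|}(1-s)^{k-|I|}\Big(\gamma+\frac{q\rho}{1-s}\Big)^{k-|I|}\ \le\ (3\gamma+q\rho)^k.$$

Combining this with (8), (9) and Markov's inequality,

$$\mathbb P[\mathcal A\text{ succeeds}]\ \le\ \frac{(3\gamma+q\rho)^k+e^{-\Omega(m)}}{(\alpha-4\gamma)^k}+e^{-\Omega(m)}.$$

The right side is $e^{-\Omega(\sqrt m)}$ whenever $q\rho\le\alpha-8\gamma$. For small $\gamma$ this covers all $q\le(1-\nu)\alpha\cdot2m/V$. The bound transfers to samples of size $2m$. ∎

### B.3 Proof of the upper bound in Theorem 4

**Choosing centers.** An interior site $c$ *covers* the interior sites $x$ on its plate with $3g<|x-c|\le R-3g$. This annulus has measure $(1-O(\gamma))V/(2m)$. We fix $N$ centers that cover measure at least $\alpha+6\gamma$.

Independent uniform centers cover expected measure at least $1-\exp(-(1-O(\gamma))NV/(2m))-o(1)$. So a suitable choice exists with

$$N=\Big(\ln\frac1{1-\alpha}+O(\gamma)\Big)\frac{2m}{V}.$$

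If $\alpha$ is below the packing density, use the centers of disjoint balls of radius $R$ instead. For small $\gamma$ this gives $N=(\alpha+O(\gamma))2m/V$.

**The attack.** For each center $c$, query the point $y$ with $\bar y=\bar c$ and $\lambda(y)=g^2$. Call the opposite label an *alarm*. After an alarm, query all points within distance $2R$ of $c$ on a grid in $\mathbb R^d$ of mesh $\sigma/(12\sqrt d)$. There are $R^{O(1)}$ of them. Finally, move each site $x$ to a queried point of $B_\epsilon(x)$ with the wrong label, if there is one.

**Number of queries.** By (4), an alarm implies $D_{\rm own}(\bar c)>g$. For $2m$ independent samples the probability of this event tends to $\pi(g)$. For large $z$, the expected number of grid queries is therefore at most

$$2\pi(g)R^{O(1)}N\le\kappa\gamma N/2.$$

We stop the attack if it exceeds $(1+\gamma)N$ queries. By Markov's inequality this happens with probability at most $\kappa/2$.

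**Success.** Assign to each covered site $x$ a center $c$ that covers it. Let $I_x=Y_x'\cap\{D_{\rm opp}(\bar c)\le g\}$. The two events are independent because $|x-c|>3g$. Lemma 1(c,d) gives $\mathbb P[I_x]\ge(1-\gamma)^2\eta$.

Suppose $I_x$ holds. By (6), $D_{\rm own}(\bar c)>2g$, so $c$ raises an alarm. Let $y$ witness $Y_x'$. Let $d_1$ and $d_2$ be the distances in $\mathbb R^d$ from $y$ to the $j$-th nearest own and opposite samples. Then $d_1^2-d_2^2\ge2R\sigma$ and $d_2\le2R$, which gives $d_1-d_2>0.4\sigma$.

Both distances are 1-Lipschitz in $y$, so all of $B_{\sigma/6}(y)$ has the wrong label. Its intersection with $B_\epsilon(x)$ contains a ball of radius $\sigma/12$, and hence a queried grid point. So the attack fools the classifier at $x$.

By Lemma 2, with probability $1-e^{-\Omega(m)}$ the unstopped attack has adversarial risk at least

$$(\alpha+6\gamma)(1-\gamma)^2\eta-\gamma\eta\ \ge\ (\alpha+3\gamma)\eta.$$

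By (7), this is at least $\alpha AR(F,\epsilon)$. So the stopped attack succeeds with probability at least $1-\kappa/2-o(1)$. Taking $\gamma$ small completes the proof. ∎

**Proof of Remark 1.** Cut the plates into equal cubes of diameter between $R/8$ and $R/4$. If each cube contains at least $j$ samples, then $D_{\rm own}\le\epsilon+R/4<R$ within distance $\epsilon$ of every site. In that case $AR(F,\epsilon)=0$ and every perturbation succeeds.

For a Poisson sample of intensity $1/2$, this event has probability at least $\exp(-me^{-\Omega(V)})$. Such a sample has more than $2m$ points with probability at most $e^{-m/3}$. Adding points preserves the event, so $\beta\ge\exp(-me^{-\Omega(V)})-e^{-m/3}$. ∎

## C Omitted proofs – Quadratic Neural Networks

We use concentration on the rotation group (Meckes, 2019, Theorem 5.17). If $O$ is Haar distributed on $SO(d)$ and $\phi$ is $L$-Lipschitz in the Frobenius norm, then

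$$\mathbb P[\phi(O)\ge\mathbb E\phi(O)+s]\le\exp\Big(-\frac{(d-2)s^2}{24L^2}\Big).\tag{10}$$

**Proof of Theorem 5(a).** Fix a perturbation $p$. For $x=r\theta$ write $p(x)=(r+t)\theta+\epsilon v$, where $|t|\le\epsilon$, $v\perp\theta$ and $|v|\le1$. Put $a=\theta^\top A\theta\ge0$.

*Comparison with the radial attack.* Suppose $|v^\top A\theta|\le\gamma/10$. Then

$$|p(x)^\top Ap(x)-(r+t)^2a|\ \le\ 2.8\,\epsilon\,|v^\top A\theta|+M\epsilon^2\ \le\ 0.4\gamma\epsilon.$$

If $r=1$ and $p(x)$ is misclassified, then $(1+\epsilon)^2a>1-0.4\gamma\epsilon$. Hence

$$(1+(1+\gamma)\epsilon)^2a\ >\ (1+\gamma\epsilon)(1-0.4\gamma\epsilon)\ \ge\ 1.$$

If $r=1.3$ and $p(x)$ is misclassified, then $(1.3-\epsilon)^2a\le1+0.4\gamma\epsilon$. Hence

$$(1.3-(1+\gamma)\epsilon)^2a\ \le\ (1-\gamma\epsilon/1.3)(1+0.4\gamma\epsilon)\ \le\ 1.$$

In both cases $\mathrm{rad}_{(1+\gamma)\epsilon}(x)$ is misclassified too. Put $\phi_p(A)=\mathbb E_X|v^\top A\theta|$. Markov's inequality gives

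$$AR(F,p)\le AR(F,\mathrm{rad}_{(1+\gamma)\epsilon})+\frac{10}{\gamma}\phi_p(A).\tag{11}$$

*Concentration.* By invariance we may write $A=OA_0O^\top$ with $O$ Haar distributed and independent of $A_0$. Condition on $A_0$.

Given $O^\top\theta$, the vector $O^\top v$ is uniform on a sphere of radius $|v|\le1$ in the orthogonal complement. Thus $\mathbb E_O(v^\top A\theta)^2\le M^2/(d-1)$. By the assumption on $d$,

$$\mathbb E\,\phi_p(A)\le M/\sqrt{d-1}\le\gamma^2/20.$$

For $A'=O'A_0O'^\top$ we have

$$|\phi_p(A)-\phi_p(A')|\ \le\ \mathbb E_\theta|(A-A')\theta|\ \le\ \frac{\|A-A'\|_F}{\sqrt d}\ \le\ \frac{2M}{\sqrt d}\|O-O'\|_F.$$

Apply (10) with $s=\gamma^2/20$ and $L=2M/\sqrt d$. For a small absolute constant $c$, this gives $\mathbb P[\phi_p(A)>\gamma^2/10]\le2^{-2q_0}$.

By (11), a fixed $p$ violates the claimed inequality with probability at most $2^{-2q_0}$. Apply Theorem 2 with $b=q$ to the single flaw $A$, whose footprint is $\mathbb R^d$ and which is exploited by the violating perturbations. The resulting probability is at most $2^{q}2^{-2q_0}\le2^{-q_0}$. ∎

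**Proof of Theorem 5(b).** Put $\tau=\gamma^{3/2}/(20\sqrt d)$.

*Estimating the matrix.* For $s>0$, the query $w/\sqrt s$ tells whether $w^\top Aw>s$. We also know that $w^\top Aw\ge0$. Walking in steps of $\tau$ from a guess $s_0\ge0$ therefore finds $w^\top Aw$ to within $\tau$, using $O(1+|w^\top Aw-s_0|/\tau)$ queries.

First take $w=e_i$ and $s_0=0$ to obtain estimates $\hat A_{ii}\ge0$. Then take $w=e_i+e_l$ and $s_0=\hat A_{ii}+\hat A_{ll}$. This costs $O(1+|A_{il}|/\tau)$ queries and gives $\hat A_{il}$ with error at most $3\tau/2$. Since $\sum_{i,l}|A_{il}|\le d\|A\|_F\le Md^{3/2}$, the total cost is $O(M\gamma^{-3/2}d^2)$.

Moreover,

$$\mathbb E|(\hat A-A)X|^2\le1.69\,\|\hat A-A\|_F^2/d\le4\tau^2d=\gamma^3/100.$$

Hence $|(\hat A-A)x|\le\gamma/10$ outside a set of measure $\gamma$.

*The attack.* Let $p(x)=x-h(x)\,\epsilon\,\hat Ax/|\hat Ax|$, with $p(x)=x$ if $\hat Ax=0$. Consider an $x$ with $|(\hat A-A)x|\le\gamma/10$ for which some $y\in B_{(1-\gamma)\epsilon}(x)$ is misclassified. We show that $p(x)$ is misclassified.

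If $|Ax|\le0.3$, the quadratic form is at most $0.39+0.6\epsilon+M\epsilon^2<1$ on $B_\epsilon(x)$. Then $F$ is constant on this ball and we are done.

Otherwise put $\psi(u)=-h(x)(u^\top Au-1)$. Since $y$ is misclassified,

$$0\le\psi(y)\le\psi(x)+2(1-\gamma)\epsilon|Ax|+M\epsilon^2.$$

Also $\langle Ax,\hat Ax\rangle/|\hat Ax|\ge|Ax|-\gamma/5$. Therefore

$$\psi(p(x))\ \ge\ \psi(x)+2\epsilon(|Ax|-\gamma/5)-M\epsilon^2\ \ge\ \gamma\epsilon\,(2|Ax|-0.6)\ >\ 0.\qquad∎$$

**A network satisfying (3).** Let $d$ be even and $300/\sqrt d\le\epsilon\le1/200$. Let $P$ be the projection onto a uniformly random subspace of dimension $d/2$, and put $A=2P/(1+1.2\epsilon)^2$. Take $M=2$ and $\gamma=0.1$. Then $F(y)=+1$ exactly when $\sqrt2|Py|>1+1.2\epsilon$.

For every $P$, the variable $2|P\theta|^2$ has mean $1$ and variance $2/(d+2)$. By Chebyshev's inequality, $\big|\sqrt2|P\theta|-1\big|\le\epsilon/20$ for at least 99% of the directions $\theta$. For these directions:

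- the inner point survives $\mathrm{rad}_{1.1\epsilon}$, since $(1+\epsilon/20)(1+1.1\epsilon)\le1+1.2\epsilon$;
- the inner point is misclassified after a move of $0.9\epsilon$ along $P\theta$, since $0.9\sqrt2-0.05>1.2$;
- the outer point survives every move of length at most $1.1\epsilon$.

Thus $AR(F,\mathrm{rad}_{1.1\epsilon})\le0.01$ and $0.495\le AR(F,0.9\epsilon)\le AR(F,\epsilon)\le0.505$. These inequalities imply (3). ∎
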